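\documentclass[12pt,oneside]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\a{\alpha}
\def\b{\beta}
\def\s{\sigma}
\def\e{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\OO}{\mathcal O}
\newcommand{\Lloc}{L^1_{\rm loc}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{THEOREM}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent Proof:}{\hfill$\square$\vskip.5cm}
\begin{document}

\begin{center}{\sc\Large Thermodynamic Limit for\\ Entire Mean-Field Interactions\\
at Almost Every Complex Field\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{.5truecm}

\begin{abstract}\noindent
If the function $g$ in a mean-field Hamiltonian $H_N=-Ng(m_N)$ is entire, then
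$N^{-1}\ln|Z_N|$ converges at every complex inverse temperature, for all complex
external fields outside a closed set of measure zero. The spins are bounded
vectors of fixed dimension, and the sites may be of finitely many types with
limiting frequencies. The limit is a minimax, attained at a complex solution of
the mean-field equations, and the Lee-Yang zeros have a limiting distribution
carried by a null set. For Ising spins and polynomial $g$ we can also fix any
field $h$ with $\cosh h\ne0$, and obtain the limit at almost every complex
temperature. This gives the limiting distribution of the Fisher zeros of every
$p$-spin Curie-Weiss model at zero field. Continuity of $g$, which is enough at
real parameters, is shown not to be enough at complex ones.
\end{abstract}

\section{Introduction}

The interpolation method of Guerra and Toninelli \cite{GT} showed that the
thermodynamic limit of a mean-field model can be constructed without solving the
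model. For Hamiltonians $-Ng(m_N)$ this was done by Bianchi, Contucci and
Giardin\`a \cite{BCG}. Their theorem derives subadditivity from an inequality
between Gibbs averages of the energy. It yields the limit for every continuous
$g$, for the random field Curie-Weiss model, and for the Hopfield model with
finitely many patterns; large deviations give the value \cite{El}. Existence has
recently been proved also for non-convex spin glasses \cite{Ho} and for the
Hopfield model at positive load \cite{BD,AB}. All these results concern positive
Boltzmann weights. In the theory of Yang, Lee and Fisher \cite{YL,Fi}, however,
phase transitions are described through the free energy at complex field and
temperature. There the partition function can be exponentially smaller than its
largest term, and neither Jensen's inequality nor Varadhan's lemma applies.

In this paper we prove the existence of the limit without positivity. We allow
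any entire function $g$ of any fixed number of order parameters, with no
condition of growth, convexity or nondegeneracy, and any complex temperature.
Every example for which \cite{BCG} obtains the limit is of this kind. The earlier
results known to us at complex parameters concern particular interactions.
Glasser, Privman and Schulman \cite{GPS} studied mean-field Fisher zeros near the
critical point. Shamis and Zeitouni \cite{SZ} found the free energy of the
zero-field Curie-Weiss model in a part of the complex temperature plane.
Kabluchko \cite{Ka} treated the Curie-Weiss ferromagnet at real temperature and
complex field, and related saddle point results for the heat flow, which
corresponds to a quadratic $g$, are in \cite{HJK}.

We write the partition function as a contour integral and lower the contour by
Morse theory. This is a classical method \cite{Ph}, with two known obstacles: the
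contour may escape to infinity without meeting a saddle (see \cite{BMP}), and the
contributions of several saddles may cancel. The new step is to remove both by
adding a rapidly growing convex penalty to the height function. Its growth gives
compactness. Replacing the penalty by a tangent plane then amounts to a shift of
the external field, and leaves a single dominant saddle. Contours adapted to a
non-harmonic weight are familiar from Sj\"ostrand's work \cite{Sj}. To show that
the shifted fields have full measure we borrow the Aleksandrov-Bakelman-Pucci
argument, in the sliding paraboloid form used by Savin \cite{Sa}.

\section{Definitions and Results.}

For $x,w\in\C^d$ we write $w\cdot x=\sum_jw_jx_j$, without conjugation, and $|x|$
for the Euclidean norm. Each site $i$ carries a spin $\s_i\in\R^d$ and has a type
$a_i$ in a finite set. We assume that the number $N_a$ of sites $i\le N$ of type
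$a$ satisfies $N_a/N\to p_a>0$. The a priori weight of a spin of type $a$ is a
nonzero complex measure $\lambda_a$ supported in $\{|\s|\le K\}$. Its Laplace
transform
$$
L_a(w)=\int e^{w\cdot\s}\lambda_a(d\s)
$$
is entire, is not identically zero, and satisfies $|L_a(w)|\le Ce^{K|w|}$. By
{\em Ising spins} we mean $d=1$, a single type, and
$\lambda=\delta_1+\delta_{-1}$.

\begin{definition}
Let $m_N=N^{-1}\sum_{i\le N}\s_i$. For a function $G$ we set
$$
Z_N[G]=\int e^{NG(m_N)}\prod_{i=1}^N\lambda_{a_i}(d\s_i),\qquad
\a_N[G]=\frac1N\ln|Z_N[G]|.
$$
The model $H_N=-Ng(m_N)$ at inverse temperature $\b\in\C$ and field $h\in\C^d$
corresponds to $G_{\b,h}(x)=\b g(x)+h\cdot x$. In this case we write $Z_N(\b,h)$
and $\a_N(\b,h)$.
\end{definition}

To an entire function $G$ we attach the {\em height}
$U_G:\C^{2d}\to[-\infty,\infty)$,
\begin{equation}\label{height}
U_G(x,w)=\re\,[G(x)-w\cdot x]+\sum_ap_a\ln|L_a(w)|.
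\end{equation}
For $G=G_{\b,h}$ its critical points are the solutions of the mean-field
equations
\begin{equation}\label{mf}
w=h+\b\nabla g(x),\qquad x=X(w):=\sum_ap_a\frac{\nabla L_a(w)}{L_a(w)}.
\end{equation}
There are in general infinitely many, and the relevant one need not be the
highest. It is selected by a minimax. Put $R=K+1$, and let $S\subset\C^2$ be the
half-cylinder with a cap
$$
S=\{(Re^{i\theta},te^{-i\theta}):t\ge0,\ \theta\in\R\}\ \cup\ \{(x,0):|x|\le R\},
$$
oriented by $dt\wedge d\theta$. Let $\Gamma_\infty=S^d$, the $j$-th factor lying
in the variables $(x_j,w_j)$. For a positive integer $T$ let $\Gamma_T$ be the
compact part where all $|w_j|\le T$. We fix a triangulation of $\Gamma_\infty$ in
which the $\Gamma_T$ are subcomplexes, and call $\Gamma_\infty-\Gamma_T$ a
{\em tail}. A {\em chain} is a finite real combination of smooth simplices of real
dimension $2d$ in $\C^{2d}$.

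\begin{definition}
A {\em contour} is a sum $\Gamma=\Xi+(\Gamma_\infty-\Gamma_T)$, where $T$ is
arbitrary and $\Xi$ is a chain with $\partial\Xi=\partial\Gamma_T$. We set
\begin{equation}\label{minimax}
c[G]=\inf_\Gamma\ \sup_\Gamma\ U_G,
\end{equation}
the infimum being over contours and the supremum over the support of $\Gamma$.
\end{definition}

Our main result is the following.

\begin{theorem}\label{main}
Let $g:\C^d\to\C$ be entire and let $\b\in\C$. There is an open set
$\OO\subset\C^d$, whose complement has Lebesgue measure zero, such that:
\begin{itemize}
\item[(i)] the thermodynamic limit
$$
\a(\b,h)=\lim_{N\to\infty}\a_N(\b,h)=c[G_{\b,h}]
$$
exists and is finite for $h\in\OO$, and the convergence holds locally uniformly
on $\OO$ and in $\Lloc(\C^d)$;
\item[(ii)] $\a(\b,\cdot)$ is pluriharmonic on $\OO$, and near each point of
$\OO$ it equals the height of a solution of (\ref{mf}) which depends
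holomorphically on $h$.
\end{itemize}
The set $\OO$ and the limit depend on the sequence of types only through the
frequencies $p_a$.
\end{theorem}

The exceptional set could contain a field of special interest, such as $h=0$. Our
second result deals with a prescribed field.

\begin{theorem}\label{fixed}
Consider Ising spins, a polynomial $g$ of degree at least two, and $h\in\C$ with
$\cosh h\ne0$. Then $\a_N(\cdot,h)$ converges in $\Lloc(\C)$, and locally
uniformly on an open set of full measure. On that set the limit is harmonic in
$\b$ and equals the height of a solution of (\ref{mf}).
\end{theorem}

\begin{remark}
Exceptional fields do occur. For Ising spins and even $g$, flipping all the spins
shows that $Z_N(\b,i\pi/2)=0$ for every $\b$ and every odd $N$. Some regularity
of $g$ is also needed, see Remark \ref{counter}.
\end{remark}

\section{Proof}

We use the following compactness theorem \cite[Theorem 4.1.9]{Hor}. Consider a
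sequence of subharmonic functions on $\R^n$ which is locally uniformly bounded
above. Either it tends to $-\infty$ locally uniformly, or a subsequence converges
in $\Lloc$ to a subharmonic function $u$. The upper limit of that subsequence is
at most $u$ at every point. In particular, if the sequence converges almost
everywhere to a finite limit, it converges in $\Lloc$. This applies to $\a_N$ as
a function of $h$ or of $\b$, since $Z_N$ is entire and, for bounded $\b$,
\begin{equation}\label{linear}
\a_N(\b,h)\le C+K|h|.
\end{equation}

\begin{definition}
Let $z$ be a critical point of a real function $W$ defined near $z\in\C^{2d}$. A
{\em descending disc} of $W$ at $z$ is the chain $D$ given by a smooth map $\psi$
from a ball $\{v\in\R^{2d}:|v|\le\eta\}$ to $\C^{2d}$ such that $\psi(0)=z$ and,
for some $\kappa>0$,
\begin{equation}\label{desc}
W(\psi(v))\le W(z)-\kappa|v|^2.
\end{equation}
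An entire function $G$ is {\em regular}, with saddle $z$, if there is a contour
$nD+\Gamma'$ in which $n\ne0$, $D$ is a descending disc of $U_G$ at $z$, and
$\sup_{\Gamma'}U_G<U_G(z)$.
\end{definition}

We first show that regularity implies convergence, and then that almost every
field is regular. Until Theorem \ref{main} is proved $\b$ is fixed. We write
$G_h=G_{\b,h}$, $U_h=U_{G_h}$, $c(h)=c[G_h]$, and we define
$$
\OO=\{h\in\C^d: G_h\hbox{ is regular}\}.
$$
Entire functions are given the topology of locally uniform convergence. Put
$$
F_N[G](x,w)=e^{N[G(x)-w\cdot x]}\prod_aL_a(w)^{N_a},\qquad
\Omega=\bigwedge_{j=1}^d\frac{dw_j\wedge dx_j}{2\pi i}.
$$

\begin{lemma}\label{rep}
(a) For every entire $G$ and every contour $\Gamma$,
$Z_N[G]=N^d\int_\Gamma F_N[G]\,\Omega$.\\
(b) If $G_N\to G$ and $\Gamma'$ is the sum of a chain and a tail, then
$$
\limsup_N\frac1N\ln\Big|\int_{\Gamma'}F_N[G_N]\,\Omega\Big|\le\sup_{\Gamma'}U_G.
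$$
In particular $\limsup_N\a_N[G_N]\le c[G]$.\\
(c) The function $c(h)$ is upper semicontinuous and finite almost everywhere.
\end{lemma}
\begin{proof}
On the cap of $S$ the form $dw\wedge dx$ vanishes, and on the cylinder it equals
$iR\,dt\wedge d\theta$. If $|m|\le K$, then $\re\,[e^{-i\theta}(x-m)]\ge1$ on the
cylinder. Integrating first in $t$ we get, for $f$ entire in one variable,
$$
\frac N{2\pi i}\int_Sf(x)e^{-Nw(x-m)}dw\wedge dx
=\frac1{2\pi i}\oint_{|x|=R}\frac{f(x)}{x-m}\,dx=f(m).
$$
Applying this in each coordinate gives, for $f$ entire on $\C^d$ and $|m|\le K$,
\begin{equation}\label{cauchy}
f(m)=N^d\int_{\Gamma_\infty}f(x)e^{-Nw\cdot(x-m)}\,\Omega.
\end{equation}
Take $f=e^{NG}$ and $m=m_N$, and integrate over the spins. This proves (a) for
$\Gamma_\infty$. Any other contour differs from it by a cycle, over which the
closed form $F_N[G]\Omega$ has zero integral because $\C^{2d}$ is contractible.

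Let $|w|_1=\sum_j|w_j|$. On $\Gamma_\infty$ the variable $x$ is bounded and
$w\cdot x=R|w|_1$, so that
\begin{equation}\label{tail}
U_G\le C-|w|_1,\qquad |F_N[G_N]|\le e^{N(C-|w|_1)}.
\end{equation}
Hence the exponential rate of the integral over $\Gamma_\infty-\Gamma_T$ is at
most $C-T$. The rest of $\Gamma'$ is compact, and there
$|F_N[G_N]|^{1/N}\to e^{U_G}$ uniformly. Letting $T\to\infty$ proves (b).

Since $x$ is bounded on each contour, $\sup_\Gamma U_h$ is continuous in $h$ with
values in $[-\infty,\infty)$. Thus $c$ is upper semicontinuous. Now apply
(\ref{cauchy}) to $f(x)=e^{N[h\cdot x-G_0(x)]}$ at $m=m_N$, multiply by
$e^{NG_0(m_N)}$ and integrate over the spins:
$$
\prod_aL_a(h)^{N_a}=N^d\int_{\Gamma_\infty}e^{N[(h-w)\cdot x-G_0(x)]}Z_N(\b,w)\,\Omega.
$$
By (\ref{linear}) the tail again has rate at most $C-T$. If $\a_N(\b,\cdot)$
tended to $-\infty$ locally uniformly, the right side would decay faster than any
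exponential. This is false when no $L_a(h)$ vanishes. So a subsequence converges
in $\Lloc$, and $c(h)\ge\limsup_N\a_N(\b,h)>-\infty$ almost everywhere.
\end{proof}

\begin{lemma}\label{saddle}
Let $G$ be regular with saddle $z$. Then $z$ is nondegenerate, and for every
sequence $G_N\to G$,
$$
\lim_N\a_N[G_N]=U_G(z)=c[G].
$$
Every $\tilde G$ close enough to $G$ is regular, its saddle being the unique
critical point of $U_{\tilde G}$ near $z$.
\end{lemma}
\begin{proof}
Moving the outer part of $D$ into $\Gamma'$, we may assume that $D$ lies in the
interior of a closed ball $B$ on which no $L_a$ vanishes. On $B$ we have
$U_G=\re f$ with $f=G(x)-w\cdot x+\sum_ap_a\log L_a(w)$ holomorphic, and
$f'(z)=0$. View $A=d\psi(0)$ as a complex $2d\times2d$ matrix. The Hessian of
$f\circ\psi$ at $0$ is $Q=A^{\sf T}f''(z)A$. By (\ref{desc}) its real part is
negative definite. Hence $Q$, $A$ and $f''(z)$ are all invertible.

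Let $\tilde f$ be holomorphic and uniformly close to $f$ on $B$. It has a unique
critical point $\tilde z$ near $z$. Let $\tilde D$ be the disc given by
$\tilde\psi=\psi+\tilde z-z$. The function $\tilde f\circ\tilde\psi-f\circ\psi$
has zero gradient at $0$, and is small in $C^2$ by Cauchy's estimates. Therefore
\begin{equation}\label{shift}
\re\tilde f(\tilde\psi(v))\le\re\tilde f(\tilde z)-\kappa|v|^2/2.
\end{equation}
Let $E$ be the cylinder swept by $\partial D$ in the translation, oriented so
that $\tilde D+E$ and $D$ have the same boundary. On $E$ we have
$\re\tilde f\le U_G(z)-\kappa\eta^2/2$. Taking $\tilde f=f+\tilde G-G$, and
recalling that $x$ is bounded on $\Gamma'$, we see that the contour
$n\tilde D+nE+\Gamma'$ makes $\tilde G$ regular.

Next take for $\tilde f$ the function
$f_N=G_N(x)-w\cdot x+\sum_a(N_a/N)\log L_a(w)$, so that $F_N[G_N]=e^{Nf_N}$ on
$B$. Denote the resulting objects by $z_N,\psi_N,D_N,E_N$. We have
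$\psi_N^*\Omega=J(v)\,dv$, where $J$ does not depend on $N$ and $J(0)$ is a
nonzero multiple of $\det A$. Substitute $v=y/\sqrt N$. By (\ref{shift}) and
dominated convergence,
$$
N^de^{-Nf_N(z_N)}\int_{D_N}e^{Nf_N}\,\Omega\ \longrightarrow\
J(0)\int_{\R^{2d}}e^{y\cdot Qy/2}\,dy\ne0.
$$
Moreover $\re f_N(z_N)\to U_G(z)$. The integral over $E_N$ has a strictly smaller
exponential rate, and so has the one over $\Gamma'$ by Lemma \ref{rep}(b). Thus
$\a_N[G_N]\to U_G(z)$. This limit is at most $c[G]$ by Lemma \ref{rep}(b), while
the contour $nD+\Gamma'$ shows that $c[G]\le U_G(z)$.
\end{proof}

We now introduce the penalty. For a smooth function $\phi:\C^d\to\R$ let
$W(x,w)=U_G(x,w)+\phi(x)$. It is continuous with values in $[-\infty,\infty)$ and
smooth where it is finite. We call $W$ {\em tame} if its critical points are
nondegenerate and it satisfies the Palais-Smale condition: every sequence along
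which $W$ is bounded and $dW\to0$ is bounded.

\begin{lemma}\label{morse}
Suppose that $W$ is tame and that $\ell=\inf_\Gamma\sup_\Gamma W>-\infty$. Then
there is a contour $\sum_{j=1}^qn_jD_j+\Gamma'$, with $q\ge1$ and all $n_j\ne0$,
in which the $D_j$ are descending discs of $W$ at distinct critical points of
level $\ell$, and $\sup_{\Gamma'}W<\ell$.
\end{lemma}
\begin{proof}
By (\ref{tail}), $\ell<\infty$. The band $\{|W-\ell|\le1\}$ is closed in
$\C^{2d}$ and contains finitely many critical points. We apply the basic theorem
of Morse theory under the Palais-Smale condition (\cite{Pa},
\cite[Chapter 8]{MW}). It says that, for small $\e>0$, the space
\begin{equation}\label{hom}
H_{2d}\big(\{W<\ell+\e\},\{W<\ell-\e\};\R\big)
\end{equation}
has a basis with one element $D_j$ for each critical point of level $\ell$ and
index $2d$. This element is a small disc in the negative coordinate space of a
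Morse chart, so it is a descending disc. The theorem involves $W$ only on the
band, and the value $-\infty$ can be removed by a smooth truncation below
$\ell-1$. Since the sets in (\ref{hom}) are open, smooth chains may be used.

Choose a contour $\Xi+(\Gamma_\infty-\Gamma_T)$ in $\{W<\ell+\e\}$. By
(\ref{tail}) we can increase $T$, adding a part of the tail to $\Xi$, until the
tail lies in $\{W<\ell-2\e\}$. Then $\Xi$ defines a class in (\ref{hom}). Thus,
up to a boundary, $\Xi=\sum_jn_jD_j+\Xi'$ with $\Xi'$ a chain in $\{W<\ell-\e\}$.
With $\Gamma'=\Xi'+(\Gamma_\infty-\Gamma_T)$, the sum $\sum_jn_jD_j+\Gamma'$ is a
contour. If the class of $\Xi$ were zero, $\Gamma'$ itself would be a contour,
contradicting the definition of $\ell$. We discard the discs with $n_j=0$.
\end{proof}

Below $\partial\phi=(\partial\phi/\partial x_j)_j$ is the Wirtinger gradient, so
that the real differential of $\phi$ is $y\mapsto\re\,(2\partial\phi\cdot y)$.

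\begin{lemma}\label{penalty}
Let $r,\rho>0$. There is a smooth strictly convex function $\phi$, with
$\phi(x)\ge r|x|^2/2$ and equality for $|x|\le\rho$, such that $U_h+\phi$ is tame
for almost every $h$.
\end{lemma}
\begin{proof}
Let
$$
M(s)=\max_{|x|\le s}|G_0(x)|+(s+K)\Big(1+\max_{|x|\le s}|\nabla G_0(x)|\Big).
$$
We take $\phi(x)=\chi(|x|)$, where $\chi$ is smooth, $\chi(s)=rs^2/2$ for
$s\le\rho$, $\chi''\ge r$, and
\begin{equation}\label{growth}
(s-K)\chi'(s)-\chi(s)-M(s)\to+\infty\qquad(s\to\infty).
\end{equation}
The derivative of $(s-K)\chi'-\chi$ is $(s-K)\chi''$, so (\ref{growth}) holds as
soon as $\chi''$ grows fast enough.

The critical point equations for $W=U_h+\phi$ are
\begin{equation}\label{crit}
w=h+\nabla G_0(x)+2\partial\phi(x),\qquad x=X(w).
\end{equation}
Here $2\partial\phi(x)=\chi'(s)\bar x/s$ with $s=|x|$. Consider a sequence with
$W$ bounded and $dW\to0$. Eventually the first equation holds up to an error of
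norm at most one. Inserting it in (\ref{height}), and using
$\sum_ap_a\ln|L_a(w)|\le C+K|w|$, we find
$$
W\le C+K|h|+M(s)+\chi(s)-(s-K)\chi'(s).
$$
By (\ref{growth}) $x$ is bounded, and then so is $w$. This is the Palais-Smale
condition, for every $h$.

Eliminating $x$ turns (\ref{crit}) into $\Theta(w)=h$, where
$$
\Theta(w)=w-\nabla G_0(X(w))-2\partial\phi(X(w)).
$$
A critical point is nondegenerate exactly when the linearization of (\ref{crit})
has no kernel, that is, when the real differential of $\Theta$ is invertible. The
map $\Theta$ is smooth on $\{\prod_aL_a\ne0\}$, so by Sard's theorem this holds
at all critical points for almost every $h$.
\end{proof}

The next lemma converts the penalized problem into the original one at a different
field. Let $\phi^*(k)=\sup_x[\re\,(k\cdot x)-\phi(x)]$.

\begin{lemma}\label{contact}
Let $\phi$ be as in Lemma \ref{penalty}. Suppose that $U_{h_0}+\phi$ is tame and
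$c(h_0)>-\infty$. Then the function $h\mapsto c(h)-\phi^*(h-h_0)$ attains its
maximum over $\C^d$ at a point of $\OO$.
\end{lemma}
\begin{proof}
Let $W=U_{h_0}+\phi$ and $\ell=\inf_\Gamma\sup_\Gamma W$. Since $\phi\ge0$, we
have $\ell\ge c(h_0)>-\infty$. For every $k\in\C^d$,
\begin{equation}\label{tangent}
U_{h_0+k}=W+\phi^*(k)-b_k(x),\qquad
b_k(x)=\phi(x)+\phi^*(k)-\re\,(k\cdot x)\ge0.
\end{equation}
Consequently $c(h_0+k)-\phi^*(k)\le\ell$ for all $k$.

Take the contour of Lemma \ref{morse}, and let $z^j=(x^j,w^j)$ be the center of
$D_j$. By the first equation in (\ref{crit}), $x^j$ determines $w^j$, so the
$x^j$ are distinct. Choose $k=2\partial\phi(x^1)$. By strict convexity $b_k$
vanishes only at $x^1$, where its differential vanishes too. By (\ref{tangent}),
$z^1$ is a critical point of $U_{h_0+k}$ of height $\ell+\phi^*(k)$, and $D_1$ is
a descending disc of $U_{h_0+k}$.

On each other disc $D_j$ we have $W<\ell$ away from the center, and $b_k>0$ at
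the center. By compactness, $\sup_{D_j}U_{h_0+k}<\ell+\phi^*(k)$. The same strict
bound holds on $\Gamma'$. Hence $h_0+k\in\OO$, and Lemma \ref{saddle} gives
$c(h_0+k)-\phi^*(k)=\ell$.
\end{proof}

\noindent{\bf Proof of THEOREM 1.}
By Lemma \ref{saddle} the set $\OO$ is open. By the implicit function theorem the
saddle is locally a holomorphic function of $h$, so its height $c(h)$ is
pluriharmonic on $\OO$. The same lemma gives $\a_N(\b,h_N)\to c(h)$ whenever
$h_N\to h\in\OO$, which is locally uniform convergence. It remains to prove that
$\OO$ has full measure, since convergence in $\Lloc$ then follows.

Identify $\C^d$ with $\R^{2d}$. Fix a closed ball $B$ and numbers $A,\e>0$. Let
$B^\e$ be the $\e$-neighborhood of $B$, and $B_A=\{h_0\in B:c(h_0)\ge-A\}$. Take
$\phi$ from Lemma \ref{penalty}, with $\rho$ large and $r=\e/\rho$. Then
\begin{equation}\label{dual}
\phi^*(k)=\frac{|k|^2}{2r}\quad\hbox{if }|k|\le\e,\qquad
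\phi^*(k)\ge\rho|k|-\frac{r\rho^2}2\ge\frac{\rho|k|}2\quad\hbox{if }|k|\ge\e.
\end{equation}
For almost every $h_0\in B_A$, Lemma \ref{contact} gives a maximizer
$h=h_0+k\in\OO$. Comparing with the value at $h_0$ and using (\ref{linear}),
$$
\phi^*(k)\le c(h)-c(h_0)\le C'+K|k|,
$$
where $C'$ depends neither on $h_0$ nor on $\rho$. For $\rho$ large enough,
(\ref{dual}) forces $|k|<\e$. Therefore $h\in\OO\cap B^\e$, and $h$ is a local
maximum of $h'\mapsto c(h')-|h'-h_0|^2/(2r)$. In terms of the real gradient and
Hessian of $c$,
$$
h_0=h-r\nabla c(h),\qquad I-r\nabla^2c(h)\ge0.
$$
Let $P$ be the set of points of $\OO\cap B^\e$ at which $I-r\nabla^2c\ge0$. We
have shown that the image of $P$ under $h\mapsto h-r\nabla c(h)$ contains almost
all of $B_A$. Since $c$ is harmonic on $\OO$, the matrix $I-r\nabla^2c$ has trace
$2d$. On $P$ its determinant therefore lies in $[0,1]$, by the inequality between
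arithmetic and geometric means. The area formula gives, for the Lebesgue measure,
$$
|B_A|\le\int_P\det(I-r\nabla^2c)\le|\OO\cap B^\e|.
$$
Let $\e\to0$ and then $A\to\infty$. By Lemma \ref{rep}(c) we obtain
$|B|\le|\OO\cap B|$.
\hfill$\square$\vskip.5cm

\noindent{\bf Proof of THEOREM 2.}
Since $|Z_N|$ has period $i\pi$ in $h$ and $\cosh h\ne0$, we may assume that
either $h=0$ or $2h\notin i\pi\Z$. Let $g_nx^n$ be the leading term of $g$. We
shall apply Lemma \ref{morse} without a penalty, for almost every $\b$, to
$$
W=\re\,[\b g(x)+(h-w)x]+\ln|2\cosh w|.
$$

{\em Finiteness.} We have $\a_N(0,h)=\ln|2\cosh h|>-\infty$. Thus a subsequence
of $\a_N(\cdot,h)$ converges in $\Lloc$, and $c[G_{\b,h}]>-\infty$ for almost
every $\b$ by Lemma \ref{rep}(b).

{\em The Palais-Smale condition} holds if $\re\,(\b g_n)\ne0$. Along a sequence
with $W$ bounded and $dW\to0$,
$$
w=h+\b g'(x)+o(1),\qquad \tanh w=x+o(1).
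$$
It is enough to bound $x$. Suppose that $|x|\to\infty$ and $x/|x|\to\zeta$ along
a subsequence. Then $|\tanh w|\to\infty$, so $\re w\to0$ and
$\ln|\cosh w|=-\ln|x|+o(1)$. As $n\ge2$, the first equation gives
$\re\,(\b g_n\zeta^{n-1})=0$. Also $W=(1-n)\re\,(\b g_nx^n)+o(|x|^n)$, so
$\re\,(\b g_n\zeta^n)=0$. Hence $\zeta=\pm1$ and $\re\,(\b g_n)=0$, a
contradiction.

{\em Nondegeneracy.} A critical point is degenerate exactly when
$\b g''(x)(1-x^2)=1$. If $g'(x)=0$, then $x=\tanh h$, and this excludes at most
one $\b$. If $g'(x)\ne0$, degeneracy makes $\b$ a critical value of
$w\mapsto(w-h)/g'(\tanh w)$. These values form a null set.

{\em Equal heights.} The nondegenerate critical points, as $\b$ varies, are
covered by countably many holomorphic branches defined on discs. Along a branch
the height is the real part of a holomorphic function of $\b$ with derivative
$g(x(\b))$. Suppose that two distinct branches $x_1,x_2$ have equal heights on a
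set of positive measure. Then $g(x_1)\equiv g(x_2)$ on their common domain. If
one of them is constant, so is the other. But a constant branch has $g'(x)=0$ and
$x=\tanh h$, so there is at most one.

Thus on a smaller disc $y=g(x_1)=g(x_2)$ is a coordinate, and $x_1,x_2$ are
algebraic functions of $y$ with $\dot x_j=1/g'(x_j)$, the dot denoting $d/dy$.
Differentiating $\artanh x_j=h+\b/\dot x_j$ gives
$$
\dot\b=\frac{\dot x_j^2}{1-x_j^2}+\b\,\frac{\ddot x_j}{\dot x_j},\qquad j=1,2.
$$
The function $\b=\dot x_1(\artanh x_1-h)$ is not algebraic in $y$. Subtracting
the two equations we therefore get
$$
\frac{\ddot x_1}{\dot x_1}=\frac{\ddot x_2}{\dot x_2},\qquad
\frac{\dot x_1^2}{1-x_1^2}=\frac{\dot x_2^2}{1-x_2^2}.
$$
The first identity gives $x_2=ax_1+b$ with constants $a\ne0$ and $b$. The second
gives $b=0$ and $a^2=1$. So $x_2=-x_1$ and $g$ is even. With $s=\b g'(x_1)$, the
mean-field equations read $\tanh(s+h)=x_1=\tanh(s-h)$. Hence $2h\in i\pi\Z$,
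which by our normalization means $h=0$.

{\em Conclusion.} Suppose first that $h\ne0$ or that $g$ is not even. For almost
every $\b$ the function $W$ is tame, its minimax is finite, and its critical
points have distinct heights. Lemma \ref{morse} then holds with $q=1$, so
$G_{\b,h}$ is regular. All the assertions follow from Lemma \ref{saddle}.

Suppose now that $h=0$ and $g$ is even. For almost every $\b$ the only other
possibility is that the minimax level contains exactly two critical points, $z$
and $\iota z$, where $\iota(x,w)=(-x,-w)$. The map $\iota$ preserves $W$, $F_N$,
$\Omega$ and the oriented surfaces $\Gamma_T$, which we triangulate
symmetrically. Choose a basis $D,\iota D$ of (\ref{hom}), and replace $\Xi$ by
$(\Xi+\iota\Xi)/2$ in the proof of Lemma \ref{morse}. The class of this chain is
invariant, and it is nonzero by the same argument as there. We obtain a contour
$n_1(D+\iota D)+\Gamma'$ with $n_1\ne0$ and $\sup_{\Gamma'}W<W(z)$. The integrals
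over $D$ and $\iota D$ are equal at every temperature. The proof of Lemma
\ref{saddle}, with the two discs translated symmetrically, therefore gives
locally uniform convergence near $\b$ to the height of the branch through $z$.
\hfill$\square$

\section{Applications}

We first describe the zeros of the partition function, counted with multiplicity,
and then return to real parameters. Measures converge in the vague sense.

\begin{corollary}\label{zeros}
Let $g$ be entire.\\
(a) If $d=1$, then for every $\b\in\C$ the Lee-Yang zeros satisfy
$$
\frac1N\sum_{h:\,Z_N(\b,h)=0}\delta_h\ \longrightarrow\ \frac1{2\pi}\Delta_h\a(\b,h),
$$
and the support of the limit has area zero. For $d>1$, the integration currents
on the zero sets, divided by $N$, converge to a current supported in a null
set.\\
(b) For almost every $h\in\C^d$, the functions $\a_N(\cdot,h)$ converge in
$\Lloc(\C)$, and the Fisher zeros $N^{-1}\sum_{\b:\,Z_N(\b,h)=0}\delta_\b$
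converge to a measure whose support has area zero. In the setting of Theorem
\ref{fixed} this holds for every $h$ with $\cosh h\ne0$.
\end{corollary}
\begin{proof}
The counting measure in (a) is $(2\pi)^{-1}\Delta_h\a_N$, and for $d>1$ the
current is $(i/\pi)\partial\bar\partial\a_N$ by the Poincar\'e-Lelong formula.
These are positive and converge as distributions by Theorem \ref{main}(i). The
limit vanishes on $\OO$ by Theorem \ref{main}(ii).

For (b), the set of pairs $(\b,h)$ such that $G_{\b,h}$ is regular is open by
Lemma \ref{saddle}. Its section at each $\b$ has full measure. By Fubini's
theorem so has its section at almost every $h$. On that section $\a_N(\cdot,h)$
converges to a harmonic function, by Lemma \ref{saddle}. We conclude as in (a).
The last assertion follows in the same way from Theorem \ref{fixed}.
\end{proof}

The real parameters form a null set. Nevertheless Theorem \ref{main} contains the
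known existence result for continuous $g$ (Corollary 3 of \cite{BCG} in the Ising
case).

\begin{corollary}\label{real}
Let the $\lambda_a$ be positive, and let $g$ be real and continuous on
$\{x\in\R^d:|x|\le K\}$. Then $\a_N(\b,h)$ converges for all real $\b$ and $h$.
\end{corollary}
\begin{proof}
Changing $g$ by at most $\e$ changes $\a_N$ by at most $|\b|\e$, so we may assume
that $g$ is a real polynomial. Let $u$ be the subharmonic $\Lloc$ limit of
$\a_N(\b,\cdot)$. Then $\limsup_N\a_N(\b,h)\le u(h)$. By positivity,
$\a_N(\b,h')\le\a_N(\b,h)+K|h'-h|$ for all complex $h'$. Average over the ball of
radius $\e$ about $h$ and use the sub-mean value inequality for $u$. This gives
$u(h)\le\liminf_N\a_N(\b,h)+K\e$.
\end{proof}

\begin{remark}\label{counter}
There is a continuous $g:[-1,1]\to\R$ such that, for Ising spins, $\a_N(i,h)$
fails to converge for almost every $h\in\C$.
\end{remark}
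\begin{proof}
Choose integers $N_1=2$ and $N_{j+1}\ge e^{N_j^2}$. Let $\theta_j=0$ for even $j$
and $\theta_j=1$ for odd $j$. We construct $g=\sum_jg_j$ recursively. At each of
the $N_j+1$ possible values $x$ of $m_{N_j}$, choose $g_j(x)\in[0,2\pi/N_j)$ with
$$
N_j\big(g_1(x)+\dots+g_j(x)-\theta_jx\big)\in2\pi\Z,
$$
and interpolate linearly. Then $0\le\sum_{l>j}g_l\le4\pi e^{-N_j^2}$. So $g$ is
continuous, and
$$
\Big|Z_{N_j}(i,h)-\big(2\cosh(h+i\theta_j)\big)^{N_j}\Big|
\le4\pi N_je^{-N_j^2}\big(2e^{|h|}\big)^{N_j}.
$$
Thus both $\ln|2\cosh h|$ and $\ln|2\cosh(h+i)|$ are limit points of $\a_N(i,h)$.
They differ for almost every $h$.
\end{proof}

\subsection{Examples}
\begin{enumerate}
\item {\bf Curie-Weiss and $p$-spin models.}\\
Take Ising spins and $g(x)=x^p$ with $p\ge2$, or any polynomial of degree at
least two. At every complex temperature the limit exists for almost every field,
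and the Lee-Yang zeros converge. At zero field the limit exists almost everywhere
in the $\b$-plane, and the Fisher zeros converge in the whole plane. The case
$p=2$ is the model of \cite{SZ}. Theorem \ref{main} also covers the mean-field
Potts and $O(d)$ models, where $\lambda$ is uniform on the coordinate vectors or
on the unit sphere.

\item {\bf Random fields.}\\
Let the $a_i$ be independent symmetric signs, and
$\lambda_a=e^{ab}\delta_1+e^{-ab}\delta_{-1}$ with $b\in\C$ fixed. By the law of
large numbers, Theorem \ref{main} applies to almost every realization of the
disorder. The set $\OO$, the limit, and the limiting distribution of the Lee-Yang
zeros are not random.

\item {\bf Finitely many patterns.}\\
Let $d$ be the number of patterns, let the types $\xi_i$ be independent and
uniform on $\{\pm1\}^d$, and let $\lambda_\xi=\delta_\xi+\delta_{-\xi}$. Then
$m_N$ is the vector of overlaps with the patterns, and $h$ has one component for
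each pattern. The choice $g(x)=\sum_\mu x_\mu^2$ is the Hopfield model, and
$g(x)=\sum_\mu x_\mu^p$ is its $p$-spin version. Almost surely, for every complex
$\b$, the limit exists for almost every $h$ and is not random.

\item {\bf Real time evolution.}\\
Let $\Psi,\Psi'\in\C^2$ be one-spin states with nonzero components, and write
$\overline{\Psi'(\pm1)}\,\Psi(\pm1)=Ae^{\pm h}$. For the diagonal operator
$H_N=-Ng(m_N)$,
$$
\big\langle{\Psi'}^{\otimes N},e^{-itH_N}\Psi^{\otimes N}\big\rangle=A^NZ_N(it,h).
$$
Thus, for entire $g$ and each time $t$, the modulus of this amplitude has an
exponential rate for almost every pair of states.
\end{enumerate}

\begin{remark}
The dimension $d$ is fixed throughout, so a number of patterns growing with $N$
is not covered. We also do not know whether the limit exists when $g$ is analytic
only in a neighborhood of the range of $m_N$.
\end{remark}

\end{document}
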